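# Sample-Efficient Inventory Control: A Short Proof by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

How much machinery does it take to prove that a near-optimal inventory policy can be learned from samples? We consider the $T$-period backlog model with independent bounded demands, bounded unit costs, and no lead time or ordering cost. Qin et al. (2023) obtained an $\epsilon$-optimal policy from $\tilde O(T^3\epsilon^{-2})$ independent samples per period by variance-reduced value iteration. We prove their guarantee for plain empirical dynamic programming, with a factor $T$ to spare in both samples and running time. The statistical argument consists of a count, Hoeffding's inequality and a geometric series. The improved sample rate is already known, through the fat-shattering dimension and through an analysis of marginal costs. Our contribution is a proof that needs neither.

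**Keywords:** inventory control, dynamic programming, sample complexity, base-stock policies, chaining

## 1. Introduction

A retailer must choose stock levels over $T$ periods. The demand distributions are unknown and may change over time, but she has samples from each of them. She wants a policy whose expected holding and backlogging cost is within $\epsilon$ of the optimum. Throughout, demands are independent and bounded, unit costs are bounded, the samples are mutually independent, and orders are free and arrive at once.

The main theorem of Qin et al. (2023, Theorem 10) provides such a policy with high probability, simultaneously for all starting periods and all starting stocks bounded in absolute value by the largest possible demand. It uses $\tilde O(T^3\epsilon^{-2})$ samples per period and time $\tilde O(T^4\max\{1,\epsilon^{-1},\epsilon^{-2}\})$. Its proof follows estimation errors through the Bellman recursion. Later proofs give sharper bounds, either by refining that approach or by calling on general theorems of empirical process theory. This leads us to ask:

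*Can the guarantee be read directly from the formula for the stock level?*

We show that it can, and that the same argument gives the optimal number of samples up to a logarithm.

### 1.1. Our Approach and Main Contributions

Under a base-stock policy with levels $S_r$, started empty, the stock at the end of period $s$ is
$$\max_{r\le s}\{S_r-d_r-\dots-d_s\},$$
where the $d_r\ge0$ are the demands. If two periods have the same level, only the later one matters in this maximum. So when the levels come from a set of $m$ values, the cost of a period is one of at most $(T+1)^m$ functions of the demands, although there are $m^T$ policies. We reveal the levels one binary digit at a time and apply a union bound to each digit.

- This gives a self-contained proof that $O(T^2\epsilon^{-2}\log(4T/\delta))$ samples per period suffice with probability $1-\delta$, in time $\tilde O(T^3\max\{1,\epsilon^{-1},\epsilon^{-2}\})$ (Theorem 7). The result implies the sample, time and accuracy guarantees of Theorem 10 of Qin et al. (2023), and the total sample bound in their Remark 11. We attain these with a simpler algorithm, one backward pass on a grid, and make no claim about the iterates of theirs.

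- For completeness, we prove the known lower bound of $\Omega(T^3\epsilon^{-2})$ samples in total, for nonstationary demand, sample sizes fixed in advance and $\epsilon\le T/64$ in normalized units (Theorem 3). The upper bound does not use it.

### 1.2. Related Works

Levi et al. (2007) began the study of sample complexity for multistage inventory control. Cheung and Simchi-Levi (2019) analyzed sample average approximation under ordering capacities, and Halman (2020) gave approximation schemes for sample-based dynamic programs. Qin et al. (2023) adapted the variance reduction method of Sidford et al. (2018). Our algorithm is ordinary sample average approximation, which Guo et al. (2021) call product empirical risk minimization. Table 1 lists the proofs closest to ours.

| Reference | Samples per period | Main tools |
|---|---|---|
| Qin et al. (2023) | $\tilde O(T^3\epsilon^{-2})$ | Variance reduction, Bernstein bounds, monotone iterates, error halving |
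| Xie et al. (2024); Qin et al. (2026, Corollary 1) | $O(T^2\epsilon^{-2})$, starting in period 1 | Symmetrization, contraction, fat-shattering dimension, entropy integral, bounded differences |
| Han et al. (2026) | $\tilde O(T^2\epsilon^{-2})$ | Cost decomposition, propagation of errors in marginal costs |
| This work | $O(T^2\epsilon^{-2}\log 2T)$ | Counting, Hoeffding's inequality, a geometric series |

*Table 1: Sample bounds for additive error $\epsilon$ at fixed confidence.*

The closest work is that of Xie et al. (2024), who discovered that the per-period generalization error of base-stock policies does not grow with $T$. They bound the fat-shattering dimension of the stock level by ordering last replenishment times and using the nonnegativity of demand. General theorems then turn this dimension into a deviation bound. We follow them in treating the cost of each period separately, and our count rests on the same monotonicity. The difference is that the count gives explicit finite approximations in the supremum norm, independent of the data, so none of those theorems is needed. To our knowledge this count has not been used for the problem before. Its price is a factor $\log T$.

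The other devices we use are known. The maximum formula is the usual solution of the recursion of Lindley (1952). Summing over binary scales is the chaining method of Kolmogorov and Dudley (1967). The averaging argument in Lemma 5 goes back to Hoeffding (1963, Section 5), and was applied to inventory control by Xie et al. (2024, Section 4.5) and Qin et al. (2026, Lemma 2). The latter paper also absorbs the starting stock into the first base-stock level, as we do.

Han et al. (2026) and Qin et al. (2026) prove matching lower bounds. They also obtain faster rates for stationary problems and treat censored data, neither of which we pursue.

## 2. Model, Data, and Structural Results

### 2.1. Notations

We write $[n]=\{1,\dots,n\}$, $z^+=\max\{z,0\}$ and $G_K=\{0,1/K,\dots,1\}$. Logarithms are natural, and $\tilde O$ hides logarithmic factors in $T$, $1/\epsilon$ and $1/\delta$. Running time counts arithmetic operations on real numbers, including comparison and rounding.

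### 2.2. Learning Protocol

**Model.** The following happens in each period $t\in[T]$.

1. The retailer sees her stock $x_t$ and raises it, at no cost, to a level $y_t\ge x_t$.
2. A demand $D_t\in[0,\bar D]$ arrives, leaving $x_{t+1}=y_t-D_t$. Negative stock is backlog.
3. She pays $\ell_t(x_{t+1})$, where $\ell_t(z)=h_tz^++p_t(-z)^+$ and the unit costs $h_t,p_t\in[0,c]$ are known.

The demands are independent and need not be discrete or identically distributed. We choose units so that $\bar D=c=1$. For general $\bar D$ and $c$, replace $\epsilon$ by $\epsilon/(c\bar D)$ in the complexity bounds. Each $\ell_t$ is now 1-Lipschitz. We write $V_t^\pi(x)$ for the expected cost of a policy $\pi$ over periods $t,\dots,T$ when $x_t=x$, and $V_t^*(x)$ for its minimum over all policies.

**Data.** The retailer has $N_t$ samples $D_t^1,\dots,D_t^{N_t}$ of $D_t$. All samples are mutually independent and independent of the demands she will face. Our algorithm takes $N_t=N$ for every $t$.

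### 2.3. Optimal Solution with Known Demand Distributions

The Bellman equations are $V^*_{T+1}=0$ and
$$U_t(y)=\mathbb E\big[\ell_t(y-D_t)+V^*_{t+1}(y-D_t)\big],\qquad V_t^*(x)=\min_{y\ge x}U_t(y).$$
The *base-stock policy* $S\in[0,1]^T$ chooses $y_t=\max\{x_t,S_t\}$. The following fact is classical. Appendix B contains its proof and every other proof needed for the upper bound.

**Lemma 1** *Each $U_t$ has a global minimizer $S_t^*\in[0,1]$. For any choice of such minimizers, the base-stock policy $S^*$ is optimal from every period and stock level. If all demands take values in $G_K$, then every minimizer of $U_t$ over $G_K$ is a global minimizer.*

### 2.4. Costs of Base-Stock Policies

For $S\in[0,1]^T$ and $1\le t\le s\le T$, define a function of the demand path $d\in[0,1]^T$ by
$$f^S_{t,s}(d)=\ell_s\Big(\max_{t\le r\le s}\{S_r-d_r-\dots-d_s\}\Big).\tag{1}$$

**Lemma 2** *(i) Started in period $t$ with stock $x\in[-1,1]$, the policy $S$ pays $\sum_{s=t}^Tf^{S'}_{t,s}(d)$ on the path $d$, where $S'$ is $S$ with $S_t$ replaced by $\max\{x,S_t\}$.*

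*(ii) The value $f^S_{t,s}(d)$ lies in $[0,1]$. It changes by at most $\gamma$ if each level moves by at most $\gamma$, and by at most $T\gamma$ if each demand moves by at most $\gamma$.*

## 3. Sample Complexity Lower Bound

The benchmark for our upper bound is the following version of a result of Qin et al. (2026, Theorem 1); see also Han et al. (2026). It is proved in Appendix A.

**Theorem 3** *Let $h_t=p_t=1$ for all $t$, let $0<\epsilon\le T/64$, and fix $N_1,\dots,N_T$. Suppose that, for all demand distributions on $[0,1]$, an algorithm returns with probability at least $3/4$ a policy $\pi$ with $V_1^\pi(0)\le V_1^*(0)+\epsilon$. Then*
$$\sum_{t=1}^TN_t\ge2^{-15}\,T^3\epsilon^{-2}.$$

Theorem 2 of Qin et al. (2023) asserts this order for each $N_t$ separately. With bounded costs and demands that version cannot hold, as both Xie et al. (2024) and Theorem 7 below show. Backlogging is free in the instances used for it, so never ordering is optimal, and only the value of that policy is hard to learn.

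## 4. A Sample-Efficient Algorithm

### 4.1. Additional Notations

Let $\mathcal F$ be the set of all functions (1). For $k\ge0$, let $\mathcal F_k$ consist of those whose levels are all multiples of $2^{-k}$, so that $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$. For a function $g$ on $[0,1]^T$, put
$$Pg=\mathbb E\,g(D_1,\dots,D_T),\qquad \hat Pg=\frac1{N^T}\sum_{j\in[N]^T}g\big(D_1^{j_1},\dots,D_T^{j_T}\big).$$
Thus $\hat P$ is the expectation when each period's demand is drawn independently from that period's samples.

### 4.2. Algorithm Overview

The algorithm rounds the samples to a grid and solves the resulting inventory problem exactly. The rounding serves only to bound the running time.

**Algorithm 1** Empirical dynamic programming on a grid.

**Require:** $N$ samples for each period and a positive integer $K$.

1. Round each sample down to $G_K$. Let $q_t(z)$ be the fraction of the period-$t$ samples that round to $z$. Set $\hat V_{T+1}=0$.
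2. For $t=T,\dots,1$:
   - Compute $\hat U_t(y)=\sum_{z\in G_K}q_t(z)\big[\ell_t(y-z)+\hat V_{t+1}(y-z)\big]$ for all $y\in G_K$.
   - Let $\hat S_t$ be the smallest minimizer of $\hat U_t$ over $G_K$.
   - Set $\hat V_t(x)=\hat U_t(\max\{x,\hat S_t\})$ for all multiples $x$ of $1/K$ in $[-1,1]$.
3. **Return** the base-stock policy $\hat S$.

### 4.3. Analysis of Algorithm 1

The first lemma is the count described in the introduction. Its exponent does not involve $T$.

**Lemma 4** *For every $k\ge0$, $|\mathcal F_k|\le(T+1)^{2^k+1}$.*

The second says that $\hat P$ satisfies the same Hoeffding bound as an average over $N$ independent demand paths.

**Lemma 5** *Let $a,b>0$, and let $g:[0,1]^T\to[-b,b]$ be a fixed measurable function. With probability at least $1-2e^{-a}$, we have $|\hat Pg-Pg|\le b\sqrt{2a/N}$.*

The $k$th binary digit of the levels changes a period's cost by at most $2^{-k}$, while the union bound for that digit costs a factor of order $\sqrt{2^k\log(4T/\delta)}$. The products are summable, which yields the following estimate.

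**Proposition 6** *Let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\forall f\in\mathcal F:\qquad|\hat Pf-Pf|\le10\sqrt{\frac{\log(4T/\delta)}N}.$$

### 4.4. Complexity Results

**Theorem 7** *In the model of Section 2.2, let $\epsilon>0$ and $\delta\in(0,1)$, and run Algorithm 1 with*
$$N=\big\lceil900\,T^2\epsilon^{-2}\log(4T/\delta)\big\rceil,\qquad K=\big\lceil6T^2\epsilon^{-1}\big\rceil.$$
*It runs in time $O(TN+TK\log2K)=\tilde O(T^3\max\{1,\epsilon^{-1},\epsilon^{-2}\})$. With probability at least $1-\delta$,*
$$\forall t\in[T],\ \forall x\in[-1,1]:\qquad V_t^*(x)\le V_t^{\hat S}(x)\le V_t^*(x)+\epsilon.$$

Theorem 10 of Qin et al. (2023) displays the accuracy guarantee with the signs appropriate to rewards. The form above is the one for costs.

**Remark 8** For $\epsilon\le T$, the total number of samples is $TN=\tilde O(T^3\epsilon^{-2})$. At fixed confidence this matches Theorem 3 up to a logarithm. If the demands are identically distributed, a pool of $TN$ samples can be split into $T$ groups. This gives the total sample bound in Remark 11 of Qin et al. (2023).

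**Remark 9** For the weaker rate $\tilde O(T^3\epsilon^{-2})$ per period, the standard covering argument at a single scale can replace Proposition 6. Lemmas 2(ii) and 5 bound all deviations by $2^{1-k}+\sqrt{2\log(2|\mathcal F_k|/\delta)/N}$ with probability at least $1-\delta$. One then takes $2^k$ of order $T/\epsilon$ and uses the trivial count $|\mathcal F_k|\le T^2(2^k+1)^T$. This shortcut does not give the total in Remark 8.

## 5. Conclusion

In the backlog model with independent bounded demands and bounded unit costs, empirical dynamic programming has optimal worst-case sample complexity up to a logarithm. The reason is visible in formula (1): the cost of a period depends on the policy only through the last time each level was used. Once this is counted, no estimation error has to be followed through the dynamic program.

## References

W. C. Cheung and D. Simchi-Levi. Sampling-based approximation schemes for capacitated stochastic inventory control models. *Mathematics of Operations Research*, 44(2):668–692, 2019.

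R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1(3):290–330, 1967.

C. Guo, Z. Huang, Z. G. Tang, and X. Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. In *Conference on Learning Theory*, 2021. arXiv:1911.11936.

N. Halman. Provably near-optimal approximation schemes for implicit stochastic and sample-based dynamic programs. *INFORMS Journal on Computing*, 2020. doi:10.1287/ijoc.2019.0926.

Y. Han, X. Fan, J. Zhang, and Z. Zhou. Towards optimal inventory control under censored demand: A biased sample-average approximation approach. arXiv:2609.39397, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

R. Levi, R. O. Roundy, and D. B. Shmoys. Provably near-optimal sampling-based policies for stochastic inventory control models. *Mathematics of Operations Research*, 32(4):821–839, 2007.

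D. V. Lindley. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society*, 48(2):277–289, 1952.

H. Qin, D. Simchi-Levi, and R. Zhu. Sailing through the dark: Provably sample-efficient inventory control. Working paper, 2023. Statement numbers here refer to the backlog-only manuscript with running title *Provably Sample-Efficient Inventory Control*.

H. Qin, D. Simchi-Levi, and R. Zhu. Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380, 2026.

A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. In *Advances in Neural Information Processing Systems*, 2018.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Xie, W. Ma, and L. Xin. VC theory for inventory policies. arXiv:2404.11509, 2024. Revised January 2026.

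## Appendix A. Proof of Theorem 3

We follow the Assouad argument of Qin et al. (2026, Theorem 1). Taking demands in $\{1/2,1\}$ removes the need for their resetting periods.

**Step 1: A good policy identifies most signs.** Put $\gamma=32\epsilon/T\le1/2$. For $\theta\in\{-1,1\}^T$, let $D_t=1$ with probability $(1+\gamma\theta_t)/2$, and $D_t=1/2$ otherwise. The function $C_t(y)=\mathbb E|y-D_t|$ has slope $-1$ below $1/2$, slope $-\gamma\theta_t$ on $(1/2,1)$, and slope $1$ above $1$. Its minimizer is therefore $1/2$ or $1$. Ordering up to these minimizers leaves at most $1/2$ in stock after each period, so it is always feasible. Hence $V_1^*(0)=\sum_t\min C_t$.

Run the returned policy $\pi$ on fresh demands. Let $\hat\theta_t=1$ if $y_t\ge3/4$, and $\hat\theta_t=-1$ otherwise. If $\hat\theta_t\ne\theta_t$, then $C_t(y_t)\ge\min C_t+\gamma/4$. Since $D_t$ is independent of $y_t$,
$$V_1^\pi(0)-V_1^*(0)\ge\frac{\gamma T}4Z=8\epsilon Z,\qquad\text{where }Z=\frac1T\sum_{t=1}^T\Pr\nolimits_\theta(\hat\theta_t\ne\theta_t\mid\pi)\in[0,1].$$
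So $Z\le1/8$ with probability at least $3/4$, and $\mathbb E_\theta Z\le3/8$ for every $\theta$.

**Step 2: Identifying the signs takes many samples.** The sign $\hat\theta_t$ is determined by the data, the fresh demands before period $t$, and any internal randomness. Flipping $\theta_t$ changes their joint law only through the $N_t$ samples of period $t$. The Kullback–Leibler divergence between the two laws is
$$N_t\,\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2N_t.$$
By Lemma 11, the two probabilities of $\hat\theta_t\ne\theta_t$ sum to at least $1-\gamma\sqrt{2N_t}$. Let $M=\sum_tN_t$. Averaging over $\theta$ and $t$, and using concavity of the square root, gives
$$\frac38\ge\frac12-\frac\gamma2\sqrt{\frac{2M}T}.$$
Thus $M\ge T/(32\gamma^2)=2^{-15}T^3\epsilon^{-2}$. ∎

## Appendix B. Omitted Proofs from Sections 2 and 4

**Proof of Lemma 1** We use backward induction. Suppose that $V^*_{t+1}$ is convex, nondecreasing, and constant on $(-\infty,0]$, as $V_{T+1}^*$ is. Since $0\le D_t\le1$, the function $U_t$ is convex, nonincreasing on $(-\infty,0]$, and nondecreasing on $[1,\infty)$. It therefore has a global minimizer $S_t^*\in[0,1]$. For any such minimizer, convexity gives $V_t^*(x)=U_t(\max\{x,S_t^*\})$. So the base-stock action is optimal, and $V_t^*$ has the same three properties.

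For demands in $G_K$, add the hypothesis that $V^*_{t+1}$ is affine between consecutive multiples of $1/K$. Then so is $U_t$. Its minimum is thus attained in $G_K$, and the formula for $V_t^*$ carries the hypothesis to period $t$. ∎

**Proof of Lemma 2** We have $x_{t+1}=S'_t-d_t$, and $x_{s+1}=\max\{x_s,S'_s\}-d_s$ for $s>t$. By induction, $x_{s+1}=\max_{t\le r\le s}\{S'_r-d_r-\dots-d_s\}$, which proves (i).

The maximum in (1) lies between $S_s-d_s\ge-1$ and $1$. Under the two perturbations in (ii), each of its terms moves by at most $\gamma$ and $T\gamma$ respectively. As $\ell_s$ is nonnegative, 1-Lipschitz and zero at $0$, (ii) follows. ∎

**Proof of Lemma 4** If $t\le r<r'\le s$ and $S_r=S_{r'}$, then term $r$ of the maximum in (1) is at most term $r'$, because demands are nonnegative. For each of the $2^k+1$ possible levels, record the last period in $\{t,\dots,s\}$ that has this level, or $0$ if there is none. The record determines $s$, which is its largest entry, and every term needed for the maximum. It therefore determines $f^S_{t,s}$. There are at most $(T+1)^{2^k+1}$ records. ∎

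**Proof of Lemma 5** Read sample indices modulo $N$. For $j\in[N]^T$, let
$$A_j=\frac1N\sum_{i=1}^Ng\big(D_1^{j_1+i},\dots,D_T^{j_T+i}\big)-Pg.$$
The $N$ paths in this sum use disjoint samples, so they are independent copies of $(D_1,\dots,D_T)$. Lemma 10 gives $\mathbb Ee^{\lambda A_j}\le e^{\lambda^2b^2/(2N)}$ for all real $\lambda$. The average of the $A_j$ over $j$ is $\hat Pg-Pg$, which obeys the same bound by convexity of the exponential. Markov's inequality with $\lambda=\pm\sqrt{2aN}/b$ bounds each tail by $e^{-a}$. ∎

**Proof of Proposition 6** Given $f=f^S_{t,s}$, let $f_k\in\mathcal F_k$ be obtained by rounding each level down to a multiple of $2^{-k}$. Put $g_0=f_0$, and $g_k=f_k-f_{k-1}$ for $k\ge1$. Roundings $k-1$ and $k$ of a level differ by at most $2^{-k}$, so Lemma 2(ii) gives
$$|g_k|\le2^{-k},\qquad f=\sum_{k\ge0}g_k\quad\text{uniformly on }[0,1]^T.$$
As $S$, $t$ and $s$ vary, $g_k$ ranges over a set that does not depend on the data. By Lemma 4, this set has at most $|\mathcal F_k|^2\le(2T)^{2^{k+2}}$ members.

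Let $\Lambda=\log(4T/\delta)$. For every $k$, apply Lemma 5 to each member with $b=2^{-k}$ and $a=2^{k+2}\Lambda$. The probability that any of these bounds fails is at most
$$\sum_{k\ge0}2\big(2Te^{-\Lambda}\big)^{2^{k+2}}=2\sum_{k\ge0}(\delta/2)^{2^{k+2}}\le\delta.$$
If none fails, then every $f\in\mathcal F$ satisfies
$$|\hat Pf-Pf|\le\sum_{k\ge0}2^{-k}\sqrt{\frac{2^{k+3}\Lambda}N}=\frac{\sqrt8}{1-2^{-1/2}}\sqrt{\frac\Lambda N}\le10\sqrt{\frac\Lambda N}.\qquad∎$$

**Proof of Theorem 7** Let $\hat V_t^S(x)$ be the expected cost of the policy $S$ when the demands are independent with laws $q_1,\dots,q_T$. By Lemma 2(i), $V_t^S(x)$ is a sum of at most $T$ terms $Pf$ with $f\in\mathcal F$. The value $\hat V_t^S(x)$ is the sum of the corresponding terms $\hat Pf$, evaluated on the rounded samples. By Lemma 2(ii), rounding changes each term by at most $T/K$. On the event of Proposition 6, we therefore have
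$$\big|\hat V_t^S(x)-V_t^S(x)\big|\le10T\sqrt{\frac{\log(4T/\delta)}N}+\frac{T^2}K\le\frac\epsilon3+\frac\epsilon6=\frac\epsilon2$$
for all $S\in[0,1]^T$, $t\in[T]$ and $x\in[-1,1]$.

By Lemma 1, $\hat S$ is optimal for the laws $q_t$ and $S^*$ is optimal for the true laws, from every period and stock level. Hence
$$V_t^*(x)\le V_t^{\hat S}(x)\le\hat V_t^{\hat S}(x)+\frac\epsilon2\le\hat V_t^{S^*}(x)+\frac\epsilon2\le V_t^*(x)+\epsilon.$$

Forming the $q_t$ takes $O(TN+TK)$ operations. Each $\hat U_t$ is a convolution of two arrays of length $O(K)$, which the fast Fourier transform computes in $O(K\log2K)$ operations. The remaining steps take $O(K)$ operations per period. ∎

## Appendix C. Auxiliary Results

We use two textbook inequalities. The second is needed only for the lower bound.

**Lemma 10 (Hoeffding, 1963)** *If a random variable $X$ takes values in $[-b,b]$, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2b^2/2}$ for all real $\lambda$.*

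**Lemma 11 (Pinsker's inequality; Tsybakov, 2009, Lemma 2.5)** *For probability measures $Q,Q'$ and any event $A$, we have $|Q(A)-Q'(A)|\le\sqrt{\mathrm{KL}(Q\,\|\,Q')/2}$.*
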